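\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The exact rate of PHPP]{The exact rate of convergence of a proximal algorithm for tail-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate of convergence of the proximal Hadamard product parametrization (PHPP) algorithm of Huang and Li for the tail-lasso problem is determined in this article. The measurement matrix, the data, the estimated support, the regularization parameter $\lambda>0$ and the proximal parameter $\alpha>0$ are arbitrary. We prove that, from almost every initial point, the iterates converge to a solution, and that the rate is linear if and only if the problem has at least one strictly complementary solution. Otherwise the objective gap is asymptotic to $\frac12(\frac\lambda4+\frac1{2\alpha})^2\norm{\xi}^2k^{-2}$, where $\xi\ne0$ solves an explicit quadratic program that does not involve the initial point. In particular, the estimated support need not lie inside the support of the solution. The main step is to show that almost every orbit avoids certain degenerate global minimizers, which the strict saddle theory does not detect.
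\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing seeks a sparse vector $x\in\R^n$ from measurements $y\approx Ax$, where $A\in\R^{m\times n}$. When an estimate $T\subset[n]$ of the support of $x$ is available, it is natural to penalize only the entries outside $T$. This is done in modified compressed sensing \cite{VL} and in tail-minimization \cite{LLM}. The unconstrained version is the \emph{tail-lasso}
\begin{equation}\label{eq:f}
\min_{z\in\R^n}\quad f(z):=\tfrac12\norm{Az-y}^2+\lambda\norm{z_{T^c}}_1 .
\end{equation}
Writing $z=u\circ v$ as an entrywise product \cite{Hoff,LLLM,PP} turns \eqref{eq:f} into the smooth nonconvex problem
\begin{equation}\label{eq:g}
\min_{u,v\in\R^n}\quad g(u,v):=\tfrac12\norm{A(u\circ v)-y}^2+\tfrac\lambda2\big(\norm{u_{T^c}}^2+\norm{v_{T^c}}^2\big).
\end{equation}

Huang and Li \cite{HL} bounded the recovery error of the solutions of \eqref{eq:f}. To compute these solutions they proposed the PHPP algorithm, with a parameter $\alpha>0$:
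\begin{equation}\label{eq:phpp}
\begin{aligned}
u^{k+1}&=\operatorname*{argmin}_u\ g(u,v^k)+\tfrac1{2\alpha}\norm{u-u^k}^2,\\
v^{k+1}&=\operatorname*{argmin}_v\ g(u^{k+1},v)+\tfrac1{2\alpha}\norm{v-v^k}^2 .
\end{aligned}
\end{equation}
Their convergence theorem \cite[Theorem 3.7]{HL} assumes that $\operatorname{rank}A=m$, that $|T|\le m$, and that $\alpha$ is suitably chosen. It states that the iterates converge to a critical point $(u^*,v^*)$, which is a global minimizer for almost every initial point. It further states that the rate is linear if $z^*=u^*\circ v^*$ satisfies
\begin{equation}\label{eq:HL}
T\subset\supp(z^*),\qquad \norm{z^*}_0\le m,\qquad z^*\text{ is strictly complementary}.
\end{equation}

Several other results bear on this theorem. Attouch, Bolte, Redont and Soubeyran \cite{ABRS} proved that bounded orbits of proximal alternating minimization converge, with an upper bound on the error governed by the Kurdyka--{\L}ojasiewicz (KL) exponent at the limit. Li, Zhu and Tang \cite{LZT} proved avoidance of strict saddles under a condition on the proximal parameter. The closest work is that of Ouyang, Liu, Pong and Wang \cite{OLPW}. For $T=\emptyset$ they showed that $g$ has KL exponent $1/2$ at strictly complementary minimizers and $3/4$ at all minimizers. Combined with \cite{ABRS}, this gives a linear rate or the bound $O(k^{-1/2})$, according to which minimizer is reached. For the related problem of overparametrized asymmetric matrix sensing, Josz and Ouyang \cite{JO} found the exponent $3/4$ in general and $1/2$ at almost every minimizer. Two questions remain.
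\begin{itemize}
\item[(1)] These rates depend on the limit, which is not known in advance. One problem can have both degenerate and nondegenerate minimizers. This already happens for exact measurements when $T$ strictly contains $\supp(x)$, a case that \eqref{eq:HL} excludes for $z^*=x$. Which minimizers does PHPP select?
\item[(2)] A KL inequality bounds the error only from above. When does linear convergence actually fail, and what is the rate then?
\end{itemize}

We answer both questions for all $A$, $y$, $T$, $\lambda$ and $\alpha$. The contributions are the following.
\begin{itemize}
\item For almost every initial point, the limit has $(u_j^*,v_j^*)\neq0$ for all $j\in T$, and $z^*$ has the largest support in $T^c$ among all solutions.
\item For almost every initial point, the rate is linear if and only if \eqref{eq:f} has some strictly complementary solution. This condition on the data replaces \eqref{eq:HL}, and nothing is required of $\operatorname{rank}A$, $|T|$ or $\alpha$.
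\item If there is no such solution, then for almost every initial point $z^k=u^k\circ v^k$ converges at the exact order $1/k$, and
\[
\lim_{k\to\infty}k^2\big(f(z^k)-\min f\big)=\tfrac12\big(\tfrac\lambda4+\tfrac1{2\alpha}\big)^2\norm\xi^2>0,
\]
with $\xi$ given by \eqref{eq:xi} below.
\end{itemize}

Section 2 states the main theorem and records some identities. Section 3 contains the proof. Section 4 gives consequences for sparse recovery, together with examples, and Section 5 discusses what remains open.

Throughout, $\norm\cdot$ is the Euclidean norm and $a_j$ is the $j$th column of $A$. We write $w=(u,v)$, $w_j=(u_j,v_j)\in\R^2$ and $w_N=(w_j)_{j\in N}$. We put $\lambda_j=0$ for $j\in T$ and $\lambda_j=\lambda$ otherwise. Constants $C,c>0$, and those in $O(\cdot)$ and $\asymp$, may depend on the data and on the orbit under study, but not on $k$. A sequence tends to zero \emph{geometrically} if it is $O(\theta^k)$ for some $\theta\in(0,1)$. Null sets refer to Lebesgue measure.

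\section{The rate of PHPP for tail-lasso problems}

\subsection{The main theorem}
Minimizing $f$ over $z_T$ leaves a coercive function of $z_{T^c}$, so the solution set $\cZ$ of \eqref{eq:f} is nonempty. Let $f^*=\min f$. By strict convexity of the squared norm, $r^*=A\bar z-y$ and $\gamma^*=A^\top r^*$ are the same for all $\bar z\in\cZ$. The optimality conditions are
\begin{equation}\label{eq:kkt}
|\gamma_j^*|\le\lambda_j,\qquad \gamma_j^*\bar z_j=-\lambda_j|\bar z_j|\qquad(j\in[n],\ \bar z\in\cZ).
\end{equation}

\begin{definition}
A solution $\bar z$ is \emph{strictly complementary} if $|\gamma_j^*|<\lambda$ for every $j\in T^c$ with $\bar z_j=0$. We set
\[
N_\star=T\cup\bigcup_{\bar z\in\cZ}\supp(\bar z),\qquad
D=\{j\notin N_\star:|\gamma_j^*|=\lambda\},\qquad s_j=-\operatorname{sign}\gamma_j^*,
\]
and
\begin{equation}\label{eq:xi}
\xi=\operatorname*{argmin}_{\zeta\in\R^m}\big\{\norm\zeta:\ \ip{a_j,\zeta}=0\ \ (j\in N_\star),\quad s_j\ip{a_j,\zeta}\ge1\ \ (j\in D)\big\}.
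\end{equation}
\end{definition}

By \eqref{eq:kkt}, two solutions never have opposite signs at an index in $T^c$. Averaging solutions therefore shows that $D=\emptyset$ if and only if a strictly complementary solution exists. The proof below shows that \eqref{eq:xi} is feasible. Clearly $\xi=0$ if and only if $D=\emptyset$.

\begin{theorem}\label{th:main}
Let $A\in\R^{m\times n}$, $y\in\R^m$, $T\subset[n]$ and $\lambda,\alpha>0$ be arbitrary, and put $\beta=\frac\lambda4+\frac1{2\alpha}$. Let $w^k=(u^k,v^k)$ be generated by \eqref{eq:phpp}, and let $z^k=u^k\circ v^k$.
\begin{itemize}
\item[(i)] For every $w^0$, the sequence converges to a critical point $w^*$ of $g$, with $\norm{w^k-w^*}=O(k^{-1/2})$ and $g(w^k)-g(w^*)=O(k^{-2})$.
\end{itemize}
For all $w^0$ outside a null set, the following also hold.
\begin{itemize}
\item[(ii)] The point $w^*$ minimizes $g$, the vector $z^*=u^*\circ v^*$ lies in $\cZ$, and $\{j:w_j^*\ne0\}=N_\star$.
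\item[(iii)] If $D=\emptyset$, then $\norm{w^k-w^*}\le C\tau^k$ for some $\tau\in(0,1)$.
\item[(iv)] If $D\ne\emptyset$, then $\norm{w^k-w^*}\asymp k^{-1/2}$, $\norm{z^k-z^*}\asymp k^{-1}$, and
\[
\lim_{k\to\infty}kA(z^k-z^*)=\beta\xi,\qquad
\lim_{k\to\infty}k^2\big(f(z^k)-f^*\big)=\tfrac12\beta^2\norm\xi^2 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The last condition in \eqref{eq:HL} alone implies $D=\emptyset$, so Theorem \ref{th:main} contains \cite[Theorem 3.7]{HL}. By (iv), the hypothesis of (iii) cannot be weakened, whatever the value of $\alpha$. Part (i) and the avoidance of saddles are preparatory. The substance of the theorem is the identification of $\{j:w_j^*\neq0\}$ and the alternative between (iii) and (iv).
\end{remark}

\begin{remark}
For $j\in T$, the function $g$ is invariant under $(u_j,v_j)\mapsto(tu_j,v_j/t)$. Hence, when $T\neq\emptyset$, it is not coercive and its Hessian is singular at every minimizer. The argument in \cite{HL} uses both coercivity and a positive definite Hessian, so we do not rely on it.
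\end{remark}

\subsection{Basic identities}
Put $r(w)=A(u\circ v)-y$ and $\gamma(w)=A^\top r(w)$. We use the coordinates of the Hadamard difference parametrization, as in \cite{OLPW}. A \emph{mode} is a pair $i=(j,s)\in[n]\times\{\pm1\}$. For such a mode let $b_i=sa_j$, $\lambda_i=\lambda_j$, and
\[
p_i(w)=\frac{u_j+sv_j}{\sqrt2},\qquad \mu_i(w)=\tfrac12p_i(w)^2,\qquad d_i(w)=\lambda_j+s\gamma_j(w).
\]
The $p_i$ are orthonormal coordinates on $\R^{2n}$, and $u_jv_j=\mu_{j,1}-\mu_{j,-1}$. Thus $g(w)=F(\mu(w))$ for the convex quadratic
\[
F(\mu)=\tfrac12\Big\|\sum_i\mu_ib_i-y\Big\|^2+\sum_i\lambda_i\mu_i .
\]
We have $\partial_iF(\mu(w))=d_i(w)$, and so
\begin{equation}\label{eq:der}
\frac{\partial g}{\partial p_i}=p_id_i,\qquad
\frac{\partial^2g}{\partial p_i\,\partial p_{i'}}=d_i\mathbf 1_{i=i'}+p_ip_{i'}\ip{b_i,b_{i'}} .
\end{equation}
In particular, $H(w)=\nabla^2g(w)$ satisfies
\begin{equation}\label{eq:hess}
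\delta^\top H(w)\delta\ge\sum_id_i(w)\,p_i(\delta)^2\qquad(\delta\in\R^{2n}).
\end{equation}
Let $d_i^*=\lambda_j+s\gamma_j^*\ge0$. Expanding the square around $r^*$ and using \eqref{eq:kkt} gives
\begin{equation}\label{eq:gap}
\begin{gathered}
g(w)-f^*=\tfrac12\norm{r(w)-r^*}^2+\sum_id_i^*\mu_i(w),\\
\tfrac12\norm{r(w)-r^*}^2\le f(u\circ v)-f^*\le g(w)-f^* .
\end{gathered}
\end{equation}
Since $g(w)=f(u\circ v)$ when $|u_j|=|v_j|$ for all $j$, we have $\min g=f^*$. Every minimizer $w$ of $g$ has $u\circ v\in\cZ$ and $d_i(w)=d_i^*$. Here and below, minimizer means global minimizer.

Write $w^{k+1}=\Phi(w^k)$ and $w^{k+1/2}=(u^{k+1},v^k)$. A superscript $k$ or $k+1/2$ on a function denotes its value at that iterate. The subproblems in \eqref{eq:phpp} are strongly convex quadratics. Hence $\Phi$ is smooth, and \eqref{eq:phpp} is equivalent to
\begin{equation}\label{eq:opt}
u^{k+1}-u^k=-\alpha\nabla_ug(w^{k+1/2}),\qquad v^{k+1}-v^k=-\alpha\nabla_vg(w^{k+1}).
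\end{equation}
These equations express first $v^k$ and then $u^k$ as polynomials in $w^{k+1}$. So $\Phi$ is a diffeomorphism of $\R^{2n}$, and its fixed points are the critical points of $g$. With $\kappa_j=1+\alpha\lambda_j$, they read
\begin{equation}\label{eq:coord}
\kappa_ju_j^{k+1}=u_j^k-\alpha\gamma_j^{k+1/2}v_j^k,\qquad
\kappa_jv_j^{k+1}=v_j^k-\alpha\gamma_j^{k+1}u_j^{k+1}.
\end{equation}
Thus $\Phi(w)_j=M_j(w)w_j$ for a smooth $2\times2$ matrix function $M_j$ with
\begin{equation}\label{eq:M}
\det M_j=\kappa_j^{-2},\qquad
\operatorname{tr}M_j(w^k)=\kappa_j^{-2}\big(2\kappa_j+\alpha^2\gamma_j^{k+1/2}\gamma_j^{k+1}\big).
\end{equation}

\section{Convergence analysis}

\subsection{Convergence from every initial point}
We follow the {\L}ojasiewicz scheme of \cite{AB,ABRS}. The iterates are not yet known to be bounded, so we need an inequality that holds uniformly on $\R^{2n}$. Its exponent is the one found in \cite{OLPW} at minimizers for $T=\emptyset$. Put
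\[
\sigma(w)=\max_i\ \min\big\{1,\sqrt{\mu_i(w)}\big\}\,|d_i(w)| .
\]

\begin{lemma}\label{le:loj}
There are a finite set $\mathcal V\subset\R$ and constants $C,\sigma_0>0$ such that $\operatorname{dist}(g(w),\mathcal V)\le C\sigma(w)^{4/3}$ for all $w\in\R^{2n}$ with $\sigma(w)\le\sigma_0$.
\end{lemma}

\begin{proof}
Let $\sigma=\sigma(w)\le1$ and $J=\{i:\mu_i>\sigma^{2/3}\}$. Let $\mu_J$ be $\mu(w)$ with the entries outside $J$ set to zero. The definition of $\sigma$ gives $|d_i|\le\sigma^{2/3}$ for $i\in J$ and $\mu_i|d_i|\le\sigma^{4/3}$ for $i\notin J$. Since $F$ is quadratic,
\[
|g(w)-F(\mu_J)|\le C\sigma^{4/3},\qquad\norm{\nabla F_J(\mu_J)}\le C\sigma^{2/3},
\]
where $F_J$ is the restriction of $F$ to the linear space of vectors supported on $J$.

The range of $\nabla F_J$ is an affine space. If it misses the origin, then $\norm{\nabla F_J}$ has a positive lower bound. There are finitely many $J$, so a small $\sigma_0$ excludes this case. Otherwise the convex quadratic $F_J$ has a minimum, and $0\le F_J-\min F_J\le C\norm{\nabla F_J}^2$. Take $\mathcal V$ to be the set of these minimum values.
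\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}\,(i)]
The function $g$ is a convex quadratic in each block. Expanding it around the new value of the block and using \eqref{eq:opt}, we get $g(w^k)\ge g(w^{k+1/2})\ge g(w^{k+1})$ and
\begin{equation}\label{eq:desc}
\Delta_k^2:=g(w^k)-g(w^{k+1})\ge\tfrac1\alpha\norm{w^{k+1}-w^k}^2+\tfrac12\norm{r^{k+1}-r^{k+1/2}}^2 .
\end{equation}
Hence $g(w^k)$ decreases to some $g_\infty\ge0$, and $\Delta_k\to0$.

We claim that $\sigma(w^{k+1/2})\le C\Delta_k$. At $w=w^{k+1/2}$, equation \eqref{eq:opt} gives $\partial_{u_j}g=-(u_j^{k+1}-u_j^k)/\alpha$ and
\[
\partial_{v_j}g=-\tfrac{\kappa_j}\alpha(v_j^{k+1}-v_j^k)-(\gamma_j^{k+1}-\gamma_j^{k+1/2})u_j^{k+1}.
\]
So $\norm{\nabla_{w_j}g}\le C\Delta_k(1+\norm{w_j})$ by \eqref{eq:desc}. Let $i=(j,s)$. If $j\notin T$, then $\lambda\norm{w_j}^2\le2g(w^0)$, and \eqref{eq:der} gives $\sqrt{\mu_i}\,|d_i|\le C\Delta_k$. If $j\in T$, then $\norm{\nabla_{w_j}g}=|d_i|\norm{w_j}$ and $\min\{1,\sqrt{\mu_i}\}\le2\norm{w_j}/(1+\norm{w_j})$. The claim follows.

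Lemma \ref{le:loj} now shows that $g_\infty\in\mathcal V$. With $e_k=g(w^k)-g_\infty$, it gives for large $k$
\[
e_{k+1}\le g(w^{k+1/2})-g_\infty\le C(e_k-e_{k+1})^{2/3},
\]
that is, $e_k\ge e_{k+1}(1+c\sqrt{e_{k+1}})$. Unless $e_k$ is eventually zero, this implies $e_{k+1}^{-1/2}\ge e_k^{-1/2}+c/4$ for large $k$. In either case $e_k=O(k^{-2})$. By \eqref{eq:desc} and the Cauchy--Schwarz inequality,
\[
\sum_{l=k}^{2k-1}\norm{w^{l+1}-w^l}\le\sqrt{\alpha ke_k}=O(k^{-1/2}).
\]
Summing over dyadic blocks proves convergence at the stated rate. The limit is critical by \eqref{eq:opt}.
\end{proof}

\subsection{Comparison of two orbits}
The next lemma provides a quadratic form in which two orbits can separate, to leading order, only through negative curvature of $g$. Subscripts $u$ and $v$ denote blocks. For $K\ge0$ define
\[
V_w(\delta)=\norm\delta^2+\alpha\,\delta_v^\top H_{vv}(w)\delta_v+\alpha(2+K)\,\delta^\top H(w)\delta .
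\]

\begin{lemma}\label{le:energy}
Let $w$ range over a bounded set and let $\norm\delta\le1$. Put $H=H(w)$, $\delta^+=\Phi(w+\delta)-\Phi(w)$, $\eta=\delta^+-\delta$ and $\varepsilon=\norm\delta+\norm{\Phi(w)-w}$. Then
\begin{equation}\label{eq:lin}
\eta+\alpha\begin{pmatrix}H_{uu}&0\\H_{vu}&H_{vv}\end{pmatrix}\eta=-\alpha H\delta+O(\varepsilon\norm\delta)
\end{equation}
and
\begin{equation}\label{eq:energy}
V_{\Phi(w)}(\delta^+)\le V_w(\delta)-2\alpha\,\delta^\top H\delta-2K\norm\eta^2+C_K\,\varepsilon\norm\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\norm{\delta^+}\le C\norm\delta$. Subtract the equations \eqref{eq:opt} for the steps starting at $w+\delta$ and at $w$. All points involved lie within $O(\varepsilon)$ of $w$, so Taylor's formula gives \eqref{eq:lin}.

We now compute modulo $O(\varepsilon\norm\delta^2)$, which allows us to replace $V_{\Phi(w)}$ by $V_w$. Let $B=\alpha H$ and $S=\mathrm{Id}+\operatorname{diag}(0,B_{vv})$. Let $q_u=\eta_u^\top B_{uu}\eta_u\ge0$ and $q_v=\eta_v^\top B_{vv}\eta_v\ge0$. By \eqref{eq:lin},
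\begin{equation}\label{eq:en1}
\delta^{+\top}B\delta^+-\delta^\top B\delta=2\eta^\top B\delta+\eta^\top B\eta=-2\norm\eta^2-q_u-q_v .
\end{equation}
Equation \eqref{eq:lin} can also be written $S\eta=-B\delta-B(\eta_u,0)$, and its first block is $(B\delta)_u=-\eta_u-B_{uu}\eta_u$. Therefore
\begin{equation}\label{eq:en2}
\begin{aligned}
\delta^{+\top}S\delta^+-\delta^\top S\delta
&=-2\delta^\top B\delta-2\ip{(B\delta)_u,\eta_u}+\eta^\top S\eta\\
&=-2\delta^\top B\delta+2\norm{\eta_u}^2+2q_u+\norm\eta^2+q_v .
\end{aligned}
\end{equation}
Adding $2+K$ times \eqref{eq:en1} to \eqref{eq:en2} gives \eqref{eq:energy}.
\end{proof}

\subsection{The residual at the scale $1/k$}
In this subsection we fix an orbit whose limit $w^*$ minimizes $g$. Let
\[
N=\{j:w_j^*\ne0\},\qquad\cI=\{(j,s):j\notin N,\ d_{j,s}^*=0\}.
\]
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{a_j:j\in N\}$, and let $P=\mathrm{Id}-\Pi$. By part (i) and \eqref{eq:gap},
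\begin{equation}\label{eq:rough}
w_{N^c}^k=O(k^{-1/2}),\qquad r^k-r^*=O(k^{-1}).
\end{equation}
By \eqref{eq:hess} it follows that $H(w^k)\succeq-(C/k)\,\mathrm{Id}$. So, for fixed $K$ and large $k$,
\begin{equation}\label{eq:equiv}
\tfrac12\norm\delta^2\le V_{w^k}(\delta)\le C_K\norm\delta^2 .
\end{equation}

\begin{lemma}\label{le:fine}
Put $\omega_k=\norm{w_N^{k+1}-w_N^k}+k^{-2}$ and $\Gamma_k=\norm{\nabla g(w^k)}$.
\begin{itemize}
\item[(a)] $\Gamma_k\le C\norm{w^{k+1}-w^k}=O(k^{-3/2})$.
\item[(b)] $\Pi(r^k-r^*)=O(\Gamma_k)$, and $p_i^k=O(\Gamma_k)$ whenever $d_i^*>0$.
\item[(c)] Both $r^{k+1/2}$ and $r^{k+1}$ equal $r^k+O(\omega_k)$, and $\sum_{l\ge k}\omega_l=O(k^{-1})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first inequality follows from \eqref{eq:opt}. Let $\delta^k=w^{k+1}-w^k$, which is $O(1/k)$ by \eqref{eq:desc} and part (i). Apply Lemma \ref{le:energy} with $K=0$, $w=w^k$ and $\delta=\delta^k$. For large $k$ it gives
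\[
V_{w^{k+1}}(\delta^{k+1})\le(1+C/k)\,V_{w^k}(\delta^k).
\]
By \eqref{eq:equiv}, $\norm{\delta^k}^2\le C\norm{\delta^l}^2$ for $k/2\le l\le k$. Averaging over $l$ and using \eqref{eq:desc} gives $\norm{\delta^k}^2\le Ce_{\lceil k/2\rceil}/k=O(k^{-3})$.

(b) By \eqref{eq:der}, $|p_i^kd_i^k|\le\Gamma_k$, which proves the second assertion. If $j\in N$, then $p_i(w^*)\ne0$ for some $i=(j,s)$. For this mode $d_i^*=0$, so $|\ip{a_j,r^k-r^*}|=|d_i^k|\le C\norm{\nabla_{w_j}g(w^k)}$ for large $k$. This proves the first assertion.

(c) Between $w^k$, $w^{k+1/2}$ and $w^{k+1}$, the vector $(u\circ v)_{N^c}$ moves by $O(k^{-2})$, by (a) and \eqref{eq:rough}. Both $r$ and $\nabla_{w_N}g$ are polynomials in $w_N$ and $(u\circ v)_{N^c}$, so they move by $O(\omega_k)$. By \eqref{eq:opt}, $\nabla_{w_N}g=O(\omega_k)$ at all three points. As in (b), $\Pi(r-r^*)=O(\omega_k)$ there.

Now consider
\[
G(w)=\tfrac12\norm{\Pi(r(w)-r^*)}^2+\sum_{j\in N}\sum_{s=\pm1}d_{j,s}^*\mu_{j,s}(w)\ge0 .
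\]
It is convex in each of $u$ and $v$, and $G(w^k)=O(k^{-3})$ by (a) and (b). By \eqref{eq:gap}, $g-G$ does not depend on $w_N$, so $\nabla_{w_N}G=\nabla_{w_N}g$. At the three points, $\nabla_{w_{N^c}}G=O(k^{-1/2}\omega_k)$. Convexity, \eqref{eq:opt} and (a) give
\begin{align*}
G(w^k)-G(w^{k+1})&\ge\ip{\nabla_uG(w^{k+1/2}),u^k-u^{k+1}}+\ip{\nabla_vG(w^{k+1}),v^k-v^{k+1}}\\
&\ge\tfrac1\alpha\norm{w_N^{k+1}-w_N^k}^2-Ck^{-2}\omega_k\ \ge\ c\,\omega_k^2-C'k^{-4}.
\end{align*}
Thus $\sum_{l\ge k}\omega_l^2=O(k^{-3})$. The Cauchy--Schwarz inequality on dyadic blocks finishes the proof.
\end{proof}

For a mode $i=(j,s)$ put
\[
\beta_i=\frac{1+\kappa_j}{4\alpha},\qquad\ell_i(w)=\frac{u_j+\kappa_jsv_j}{1+\kappa_j},\qquad h_i(w)=u_j-sv_j .
\]
Note that $\beta_i=\beta$ if $j\notin T$. Substituting $s\gamma_j=d_i-\lambda_j$ in \eqref{eq:coord} gives
\begin{align*}
\kappa_ju_j^{k+1}&=u_j^k+(\kappa_j-1-\alpha d_i^{k+1/2})\,sv_j^k,\\
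\kappa_jsv_j^{k+1}&=sv_j^k+(\kappa_j-1-\alpha d_i^{k+1})\,u_j^{k+1}.
\end{align*}
Adding these equations, we obtain the exact identity
\begin{equation}\label{eq:ell}
\ell_i^{k+1}=\ell_i^k-\frac1{4\beta_i}\big(d_i^{k+1/2}sv_j^k+d_i^{k+1}u_j^{k+1}\big).
\end{equation}
When $d_i^{k+1/2}=d_i^{k+1}=0$, the same equations give $h_i^{k+1}=\kappa_j^{-2}h_i^k$. Hence, if $d_i^*=0$, then for all $w\in\R^{2n}$
\begin{equation}\label{eq:diag}
\begin{pmatrix}\ell_i(\Phi(w))\\h_i(\Phi(w))\end{pmatrix}
=\left[\begin{pmatrix}1&0\\0&\kappa_j^{-2}\end{pmatrix}+E_i(w)\right]\begin{pmatrix}\ell_i(w)\\h_i(w)\end{pmatrix},
\end{equation}
where $E_i$ is smooth and vanishes at every minimizer of $g$.

\begin{prop}\label{pr:R}
The limit $R=\lim_kk(r^k-r^*)$ exists, and there are $\nu_i\ge0$ with
\begin{equation}\label{eq:R}
R=\sum_{i\in\cI}\nu_iPb_i,\qquad\nu_i\big(\ip{b_i,R}-\beta_i\big)=0\quad(i\in\cI).
\end{equation}
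Moreover, the following hold for $i=(j,s)\in\cI$.
\begin{itemize}
\item[(a)] If $j\in T$ and $w_j^0\ne0$, then $\ip{b_i,R}\ne0$.
\item[(b)] If $j\in T$ and $\ip{b_i,R}<0$, then $p_i^k=O(k^{-3/2})$.
\item[(c)] If $j\notin T$, then $\ip{b_i,R}\ge\beta$ or $w_j^k\to0$ geometrically.
\end{itemize}
\end{prop}

\begin{remark}
After rescaling, the modes in $\cI$ follow a perturbed symmetric Lotka--Volterra system. The function $\cL$ below is the classical Lyapunov function for such systems \cite{Mac}. The alternative in (c) is that of Poincar\'e's theorem on linear recurrences. Maximum margin problems such as \eqref{eq:xi} also govern gradient descent on separable classification problems \cite{Soudry}.
\end{remark}

\begin{proof}[Proof of Proposition \ref{pr:R}]
Let $i=(j,s)\in\cI$. We have $u_j^k+sv_j^k=2\ell_i^k+O(k^{-3/2})$. Indeed, there is no error if $j\in T$. If $j\notin T$, the error is a multiple of $p_{j,-s}^k$, and Lemma \ref{le:fine} applies because $d_{j,-s}^*=2\lambda$. Together with \eqref{eq:ell}, \eqref{eq:rough} and Lemma \ref{le:fine}, this yields
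\begin{equation}\label{eq:ell2}
\ell_i^{k+1}=\Big(1-\frac{d_i^k}{2\beta_i}\Big)\ell_i^k+O(k^{-1/2}\omega_k),\qquad\mu_i^k=(\ell_i^k)^2+O(k^{-2}).
\end{equation}
Set $\nu_i^k=k(\ell_i^k)^2$, a bounded sequence, and define
\[
\rho(\nu)=\sum_{i\in\cI}\nu_iPb_i,\qquad\cL(\nu)=\tfrac12\norm{\rho(\nu)}^2-\sum_{i\in\cI}\beta_i\nu_i .
\]
Then $\partial_i\cL(\nu)=\ip{b_i,\rho(\nu)}-\beta_i$. Since $Pa_j=0$ for $j\in N$,
\begin{equation}\label{eq:Pr}
P(r^k-r^*)=\sum_{j\notin N}\sum_{s=\pm1}\mu_{j,s}^kPb_{j,s}.
\end{equation}
By Lemma \ref{le:fine}(a),(b) and \eqref{eq:ell2},
\begin{equation}\label{eq:kr}
k(r^k-r^*)=\rho(\nu^k)+O(k^{-1/2}).
\end{equation}
For $i\in\cI$ we have $d_i^k=\ip{b_i,r^k-r^*}$. Squaring the first relation in \eqref{eq:ell2} and multiplying by $k+1$, we get
\[
\nu_i^{k+1}=\nu_i^k-\frac{\nu_i^k}{k\beta_i}\,\partial_i\cL(\nu^k)+O(k^{-3/2}).
\]
Hence $\nu^{k+1}-\nu^k=O(1/k)$, and
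\[
\cL(\nu^{k+1})=\cL(\nu^k)-\frac{\psi(\nu^k)}k+O(k^{-3/2}),\qquad
\psi(\nu):=\sum_{i\in\cI}\frac{\nu_i}{\beta_i}\big(\partial_i\cL(\nu)\big)^2 .
\]
The series $\sum_k\psi(\nu^k)/k$ has nonnegative terms and therefore converges. This forces $\psi(\nu^k)\to0$. Indeed, $\psi(\nu^k)\ge2\epsilon$ implies $\psi(\nu^l)\ge\epsilon$ for $k\le l\le(1+c\epsilon)k$, and such a block contributes a fixed amount to the series.

So every cluster point $\nu$ of $(\nu^k)$ satisfies $\ip{Pb_i,\rho(\nu)}=\beta_i$ for $i\in\supp\nu$. As $\rho(\nu)$ lies in the span of these $Pb_i$, it is determined by $\supp\nu$. The bounded sequence $\rho(\nu^k)$ thus has finitely many cluster points, and its increments tend to zero. It therefore converges. By \eqref{eq:kr} the limit $R$ exists, and any cluster point $\nu$ satisfies \eqref{eq:R}.

(a) Suppose $\ip{b_i,R}=0$. Then $M_j(w^k)=\mathrm{Id}+o(1/k)$ by \eqref{eq:coord}. Also $w_j^k\ne0$ for all $k$, by \eqref{eq:M}. Hence $\norm{w_j^k}\ge ck^{-1/4}$, contradicting \eqref{eq:rough}.

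(b) Here $d_i^k<0$ for large $k$, so \eqref{eq:ell2} gives $|\ell_i^k|\le|\ell_i^{k+1}|+Ck^{-1/2}\omega_k$. Since $\ell_i^k\to0$, summation and Lemma \ref{le:fine}(c) give $p_i^k=\sqrt2\,\ell_i^k=O(k^{-3/2})$.

(c) Write $\kappa=\kappa_j>1$. Let $\epsilon_k\to0$ be the operator norm of $E_i(w^k)$ for the maximum norm on $\R^2$. Fix $0<\epsilon<(1-\kappa^{-2})/2$ and $k_0$ with $\epsilon_k\le\epsilon$ for $k\ge k_0$. If $|\ell_i^k|\le|h_i^k|$ for all $k\ge k_0$, then $|h_i^{k+1}|\le(\kappa^{-2}+\epsilon)|h_i^k|$ by \eqref{eq:diag}, and $w_j^k\to0$ geometrically.

Otherwise $|h_i^k|<|\ell_i^k|$ for some $k\ge k_0$. By \eqref{eq:diag} this inequality persists, and $t_k=|h_i^k/\ell_i^k|$ satisfies $t_{k+1}\le(\kappa^{-2}t_k+\epsilon_k)/(1-\epsilon)$. So $t_k\to0$ and $\ell_i^{k+1}/\ell_i^k\to1$. Both $sv_j^k$ and $u_j^{k+1}$ then equal $(1+o(1))\ell_i^k$, and \eqref{eq:ell} becomes
\[
\frac{\ell_i^{k+1}}{\ell_i^k}=1-\frac{\ip{b_i,R}+o(1)}{2\beta k}.
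\]
Thus $|\ell_i^k|=k^{-\ip{b_i,R}/(2\beta)+o(1)}$, and \eqref{eq:rough} gives $\ip{b_i,R}\ge\beta$.
\end{proof}

\subsection{Three null sets of initial points}
The first null set comes from the following theorem of Lee et al.\ \cite[Theorem 2]{Lee}. If $\Phi$ is a $C^1$ self-map of a Euclidean space whose derivative $\Phi'$ is everywhere invertible, then the initial points whose orbits converge to a fixed point where $\Phi'$ has an eigenvalue of modulus greater than one form a null set.

\begin{lemma}\label{le:null1}
For almost every $w^0$, the limit $w^*$ minimizes $g$.
\end{lemma}

\begin{proof}
Let $\bar w$ be a critical point that is not a minimizer. By \eqref{eq:der}, $\mu_id_i=0$ at $\bar w$ for all $i$. If all $d_i(\bar w)$ were nonnegative, then $\mu(\bar w)$ would minimize $F$ on the nonnegative orthant. So $d_{j,s}(\bar w)<0$ for some $(j,s)$, and then $d_{j,-s}(\bar w)>0$. Hence $\bar w_j=0$ and $|\gamma_j(\bar w)|>\lambda_j$.

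It follows that $(\Phi'(\bar w)\delta)_j=M_j(\bar w)\delta_j$, so the eigenvalues of $M_j(\bar w)$ are eigenvalues of $\Phi'(\bar w)$. By \eqref{eq:M},
\[
\det\big(\mathrm{Id}-M_j(\bar w)\big)=\alpha^2\kappa_j^{-2}\big(\lambda_j^2-\gamma_j(\bar w)^2\big)<0 .
\]
Thus one eigenvalue exceeds $1$, and the cited theorem applies.
\end{proof}

The other two null sets consist of orbits that do converge to minimizers, where $\Phi'$ has no expanding eigenvalue. The proofs adapt the two classical methods for stable manifolds, Perron's summation and invariant cones (see \cite{KH}).

\begin{lemma}\label{le:null2}
Let $j\notin T$ and $|\gamma_j^*|=\lambda$. The initial points for which $w^*$ minimizes $g$ and $w_j^k\to0$ geometrically form a null set.
\end{lemma}

\begin{proof}
Let $i=(j,s_j)$, so that $d_i^*=0$, and write $\kappa=\kappa_j$. It suffices to fix a rational $\theta\in(\kappa^{-2},1)$ and treat the orbits with $w_j^k=O(\theta^{2k})$.

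Let $\bar w$ be a minimizer. Take $w=\bar w$ and $K=0$ in \eqref{eq:energy}, and let $\delta\to0$. As $H(\bar w)\succeq0$, we see that $\Phi'(\bar w)$ is nonexpansive in the norm $V_{\bar w}^{1/2}$. Given $\epsilon\in(0,1)$, choose a closed ball $\mathcal O$ about $\bar w$, of radius at most $1$, on which $\Phi$ is $\theta^{-1}$-Lipschitz in this norm and $\norm{E_i}\le\epsilon$. We claim that, for small $\epsilon$, the closed set
\[
\cB=\{w:\Phi^k(w)\in\mathcal O\text{ and }\norm{\Phi^k(w)_j}\le\epsilon\theta^{2k}\text{ for all }k\ge0\}
\]
is null. This proves the lemma. Indeed, the interiors of countably many such balls cover all minimizers, every orbit in question enters one of the corresponding sets $\cB$, and $\Phi$ is a diffeomorphism.

To prove the claim, let $w,\tilde w\in\cB$. Put $\delta^k=\Phi^k(\tilde w)-\Phi^k(w)$ and $X=\sup_k\theta^{-k}\norm{\delta_j^k}<\infty$. The constants below do not depend on $\epsilon$, $w$ or $\tilde w$. We have $\norm{\delta^k}\le C\theta^{-k}\norm{\delta^0}$. Subtracting \eqref{eq:diag} for the two orbits gives
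\begin{align*}
|\ell_i(\delta^{k+1})-\ell_i(\delta^k)|+|h_i(\delta^{k+1})-\kappa^{-2}h_i(\delta^k)|
&\le C\epsilon\norm{\delta_j^k}+C\epsilon\theta^{2k}\norm{\delta^k}\\
&\le C\epsilon\theta^k\big(X+\norm{\delta^0}\big).
\end{align*}
Sum the first term from $k$ to infinity, using $\ell_i(\delta^k)\to0$, and iterate the second from $0$. This gives
\[
|\ell_i(\delta^k)|\le C\epsilon\theta^k\big(X+\norm{\delta^0}\big),\qquad|h_i(\delta^k)|\le C\theta^k\big(\epsilon X+\norm{\delta^0}\big).
\]
For small $\epsilon$ we conclude that $X\le C\norm{\delta^0}$, and then that $|\ell_i(\delta^0)|\le C\epsilon\norm{\delta^0}$. If $\delta^0$ is parallel to the $u_j$-axis, then $|\ell_i(\delta^0)|=\norm{\delta^0}/(1+\kappa)$. So, for small $\epsilon$, the set $\cB$ meets each line parallel to that axis at most once. It is null by Fubini's theorem.
\end{proof}

\begin{prop}\label{pr:null3}
For almost every $w^0$, we have $w_j^*\ne0$ for all $j\in T$.
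\end{prop}

\begin{proof}
For a set $U$ of modes and an integer $L\ge1$, consider the closed set
\[
\cB_{U,L}=\{w:|p_i(\Phi^k(w))|\le Lk^{-3/2}\text{ for all }i\in U,\ k\ge1\}.
\]
Let $w^0$ lie outside the null sets of Lemmas \ref{le:null1} and \ref{le:null2}, with $w_j^0\ne0$ for all $j$. Suppose that $T\not\subset N$. We claim that $w^0$ belongs to some $\cB_{U,L}$ without being a density point of it. There are countably many pairs $(U,L)$, so the Lebesgue density theorem then gives the proposition.

\emph{Step 1: the repelling modes.} Let $U=\{i\in\cI:\ip{b_i,R}<0\}$. For $j\in T\setminus N$, both modes $(j,\pm1)$ lie in $\cI$. By Proposition \ref{pr:R}(a), one of them lies in $U$ and the other has $\ip{b_i,R}>0$. The remaining modes of $\cI$ have $\ip{b_i,R}\ge\beta$, by Proposition \ref{pr:R}(c) and Lemma \ref{le:null2}. Thus $U\neq\emptyset$, and $w^0\in\cB_{U,L}$ for some $L$ by Proposition \ref{pr:R}(b).

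For $i\in\cI$ we have $kd_i^k\to\ip{b_i,R}$. A mode $i=(j,s)\notin\cI$ either has $d_i^*>0$, or has $d_i^*=0$ and $j\in N$. In the latter case $d_i^k=O(k^{-3/2})$ by Lemma \ref{le:fine}. So there is $c_0>0$ such that, for large $k$,
\begin{equation}\label{eq:signs}
\alpha d_i^k\le-c_0/k\quad(i\in U),\qquad d_i^k\ge-Ck^{-3/2}\quad(i\notin U).
\end{equation}
By \eqref{eq:der}, the rows of $H(w^*)$ belonging to $u_j$ and $v_j$ vanish for $j\in T\setminus N$. Hence
\begin{equation}\label{eq:rows}
\text{for $j\in T\setminus N$, these rows of $H(w^k)$ are $O(k^{-1/2})$.}
\end{equation}

\emph{Step 2: an invariant cone.} Define
\[
Q(\delta)=\sum_{i\in U}p_i(\delta)^2,\qquad W_k(\delta)=V_{w^k}(\delta)-2Q(\delta),
\]
where the parameter $K$ in $V$ is chosen below. Let $\tilde w\in\cB_{U,L}$ and $\delta^k=\Phi^k(\tilde w)-w^k$. Then
\begin{equation}\label{eq:Q}
Q(\delta^k)\le4nL^2k^{-3}.
\end{equation}
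All constants and thresholds on $k$ in this step are independent of $\tilde w$.

Suppose that $k$ is large and $W_k(\delta^k)<0$. Write $\delta=\delta^k$ and $\eta=\delta^{k+1}-\delta^k$. By \eqref{eq:equiv}, $\norm\delta^2\le4Q(\delta)$. So Lemma \ref{le:energy} applies with $\varepsilon=O(k^{-3/2})$, by \eqref{eq:Q} and Lemma \ref{le:fine}(a). By \eqref{eq:signs},
\[
Y:=\alpha\sum_{i\in U}|d_i^k|\,p_i(\delta)^2\ge\frac{c_0}{4k}\norm\delta^2 .
\]
From \eqref{eq:energy}, \eqref{eq:hess} and \eqref{eq:signs},
\begin{equation}\label{eq:Vstep}
V_{w^{k+1}}(\delta^{k+1})\le V_{w^k}(\delta)+2Y-2K\norm\eta^2+O(k^{-3/2})\norm\delta^2 .
\end{equation}
For $i\in U$, equation \eqref{eq:der} and the bound $p_i^k=O(k^{-3/2})$ give
\[
p_i\big(H(w^k)\delta\big)=d_i^kp_i(\delta)+O(k^{-3/2})\norm\delta .
\]
Then \eqref{eq:lin} and \eqref{eq:rows} give
\[
p_i(\eta)=\alpha|d_i^k|\,p_i(\delta)+O(k^{-1/2})\norm\eta+O(k^{-3/2})\norm\delta .
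\]
Since $Q(\delta+\eta)\ge Q(\delta)+2\sum_{i\in U}p_i(\delta)p_i(\eta)$, we obtain
\begin{equation}\label{eq:Qstep}
Q(\delta^{k+1})\ge Q(\delta)+2Y-C_1k^{-1/2}\norm\eta\norm\delta-O(k^{-3/2})\norm\delta^2 .
\end{equation}
Here $C_1>0$ comes from \eqref{eq:rows} and does not depend on $K$. Take $K=2C_1^2/c_0$, so that
\[
2C_1k^{-1/2}\norm\eta\norm\delta\le2K\norm\eta^2+\frac{c_0}{4k}\norm\delta^2 .
\]
Subtracting twice \eqref{eq:Qstep} from \eqref{eq:Vstep} now yields
\[
W_{k+1}(\delta^{k+1})-W_k(\delta^k)\le\Big(-\frac{c_0}{4k}+O(k^{-3/2})\Big)\norm\delta^2\le0
\]
for all $k\ge k_0$, say.

If $W_{k_0}(\delta^{k_0})<0$, induction gives $2Q(\delta^k)\ge-W_k(\delta^k)\ge-W_{k_0}(\delta^{k_0})>0$ for all $k\ge k_0$. This contradicts \eqref{eq:Q}. Hence $\Phi^{k_0}(\cB_{U,L})$ misses the open cone $w^{k_0}+\{\delta:W_{k_0}(\delta)<0\}$.

\emph{Step 3: the cone is nonempty.} Let $\delta$ be the unit vector of the coordinate $p_i$ for some $i\in U$. Then $Q(\delta)=1$, and $V_{w^k}(\delta)\to1$ by \eqref{eq:rows}. So the cone is nonempty if $k_0$ is taken large enough. Its vertex $w^{k_0}$ is then not a density point of $\Phi^{k_0}(\cB_{U,L})$. Diffeomorphisms preserve density points, and the claim follows.
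\end{proof}

\subsection{The limit and the exact rate}

\begin{proof}[Proof of Theorem \ref{th:main}\,(ii)--(iv)]
Take $w^0$ outside the null sets of Lemma \ref{le:null1}, Lemma \ref{le:null2} and Proposition \ref{pr:null3}. Then $w^*$ minimizes $g$, $z^*\in\cZ$ and $T\subset N$. Therefore
\[
\cI=\{(j,s_j):j\notin N,\ |\gamma_j^*|=\lambda\},
\]
and Proposition \ref{pr:R} gives
\begin{equation}\label{eq:feas}
\ip{a_j,R}=0\quad(j\in N),\qquad\ip{b_i,R}\ge\beta\quad(i\in\cI).
\end{equation}

We first prove (ii). If $j\in N\setminus T$, then $d_{j,1}^*+d_{j,-1}^*=2\lambda$, so exactly one of $\mu_{j,\pm1}(w^*)$ vanishes and $z_j^*\ne0$. Hence $N\subset N_\star$. Conversely, let $\bar z\in\cZ$. If $j\notin N$ and $\bar z_j\ne0$, then \eqref{eq:kkt} shows that $(j,s_j)\in\cI$ and $\bar z_j=s_j|\bar z_j|$. By \eqref{eq:feas},
\[
0=\ip{A(\bar z-z^*),R}=\sum_{j\notin N}\bar z_j\ip{a_j,R}\ge\beta\sum_{j\notin N}|\bar z_j| .
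\]
So $N=N_\star$, and $\cI=\{(j,s_j):j\in D\}$.

We next prove (iii). If $D=\emptyset$, every mode $(j,s)$ with $j\notin N$ has $d_{j,s}^*>0$. By Lemma \ref{le:fine}(b) and \eqref{eq:Pr}, $r^k-r^*=O(\Gamma_k)$. Then \eqref{eq:gap}, Lemma \ref{le:fine}(a),(b) and \eqref{eq:desc} give, for large $k$,
\[
e_k\le C\Gamma_k^2\le C'(e_k-e_{k+1}).
\]
Thus $e_k\to0$ geometrically. So does $\norm{w^{k+1}-w^k}\le\sqrt{\alpha e_k}$, and (iii) follows by summation.

Finally we prove (iv). By \eqref{eq:feas}, $R/\beta$ is feasible for \eqref{eq:xi}. In particular $R\ne0$. Any feasible $\zeta$ satisfies $P\zeta=\zeta$, so \eqref{eq:R} gives
\[
\ip{R,\zeta}=\sum_{i\in\cI}\nu_i\ip{b_i,\zeta}\ge\sum_{i\in\cI}\nu_i=\frac1\beta\sum_{i\in\cI}\nu_i\ip{b_i,R}=\frac{\norm R^2}\beta .
\]
Hence $\norm\zeta\ge\norm R/\beta$, and $R=\beta\xi$. This is the first limit. The second follows from \eqref{eq:gap}, because $\sum_id_i^*\mu_i^k=O(k^{-3})$ by Lemma \ref{le:fine}.

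As $R\ne0$, we have $\norm{z^k-z^*}\ge c/k$ for large $k$. The matching upper bound follows from Lemma \ref{le:fine}(c) on $N$ and from \eqref{eq:rough} on $N^c$. Lastly, $kP(r^k-r^*)\to R$ and \eqref{eq:Pr} give $\norm{w_{N^c}^k}^2\ge c/k$. Together with (i), this shows that $\norm{w^k-w^*}\asymp k^{-1/2}$.
\end{proof}

\section{Consequences and examples}

The criterion $D=\emptyset$ holds in the two standard situations of sparse recovery. Case (b) below is the usual genericity of strict complementarity; see \cite{Tib} for the lasso.

\begin{corollary}\label{co:gen}
Let $A$, $T$, $\lambda$ and $\alpha$ be arbitrary. PHPP converges linearly to a solution of \eqref{eq:f} from almost every initial point in each of the following cases:
\begin{itemize}
\item[(a)] $y=Ax$ with $\supp(x)\subset T$;
\item[(b)] $y$ lies outside a finite union of affine hyperplanes that depends only on $A$ and $\lambda$. This holds almost surely if the noise has a density.
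\end{itemize}
\end{corollary}

\begin{proof}
In case (a), $f^*=0$, so $\gamma^*=0$ and $D=\emptyset$.

For (b), suppose that $j\in D$, and let $\Pi$ and $P$ be the projections associated with $N_\star$. Then $Pa_j\ne0$, because $P\xi=\xi$ and $\ip{a_j,\xi}\ne0$. Moreover $Pr^*=-Py$, while $\Pi r^*$ is determined by $N_\star$ and $\gamma_{N_\star}^*\in\{0,\pm\lambda\}^{N_\star}$. Hence
\[
\ip{Pa_j,y}=\ip{a_j,\Pi r^*}\pm\lambda
\]
is one of finitely many nontrivial affine equations for $y$.
\end{proof}

The theorem also covers estimated supports that change finitely often.

\begin{corollary}\label{co:adapt}
Let step $k$ of PHPP use a set $T_k$ chosen by any rule. For all $w^0$ outside a null set that does not depend on the rule, if $T_k$ is eventually equal to some $T$, then Theorem \ref{th:main}\,(ii)--(iv) hold for that $T$. For $y$ as in Corollary \ref{co:gen}\,(b), the rate is then linear.
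\end{corollary}

\begin{proof}
Each $T$ has its own diffeomorphism $\Phi$ and its own exceptional null set. Remove the preimages of these null sets under the countably many finite compositions of the diffeomorphisms.
\end{proof}

For instance, accept a proposed set only if it strictly contains the current one or lowers the current value of $g$ by at least a fixed tolerance. Then $g$ never increases, so only finitely many changes occur.

\begin{example}
Let $m=n=1$, $A=1$, $y=0$ and $T=\{1\}$, so that $g=\frac12u^2v^2$. Here $T\not\subset\supp(z^*)$. On the line $u=v$ we have $\norm{\nabla g}\asymp g^{3/4}$, so the KL inequality with exponent $1/2$ fails at the minimizer $(0,0)$. Nevertheless $D=\emptyset$, and almost every orbit converges linearly to a nonzero point on one of the axes. Thus (iii) cannot be obtained by proving the exponent $1/2$ at all minimizers.
\end{example}

\begin{example}
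Let $A=(1\ \ 1)$, $T=\emptyset$ and $y>\lambda$. Then $\cZ=\{z\ge0:z_1+z_2=y-\lambda\}$. The endpoints of this segment are not strictly complementary, and its other points have $\norm z_0>m$. So no solution satisfies \eqref{eq:HL}. By Theorem \ref{th:main}, for almost every initial point $z^k$ converges linearly to a point inside the segment.
\end{example}

\begin{example}
Let $A$ be the identity matrix. The solution is unique, $D=\{j\notin T:|y_j|=\lambda\}$ and $\norm\xi^2=|D|$. If $D\ne\emptyset$, then for almost every initial point
\[
f(z^k)-f^*\sim\frac{|D|}2\Big(\frac\lambda4+\frac1{2\alpha}\Big)^2\frac1{k^2}.
\]
So no restricted isometry condition on $A$ can by itself guarantee a linear rate for all $y$.
\end{example}

\section{Discussions}

Theorem \ref{th:main} decides, from the data alone, when PHPP converges linearly from almost every initial point, and it gives the exact asymptotics in all other cases. The limit solves the tail-lasso, so any recovery error bound for that problem applies to it. The error bounds of \cite{HL} are not sharpened here.

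Two problems remain. First, the constants $C$ and $\tau$ in (iii) depend on the orbit, and it would be useful to have iteration counts that hold with high probability over the initial point. Second, Corollary \ref{co:adapt} does not show that an adaptive rule finds the true support, and it does not cover the thresholded updates in \cite[Algorithm 2]{HL}.

\end{document}
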